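# Which Tilings Are Congestion Phase Diagrams of Petri Nets with Priorities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The congestion phase diagram of a timed Petri net divides the space of resources into convex cells, according to the bottlenecks of the stationary regimes. We ask which diagrams can occur, for fluid nets with real arc weights whose markings depend linearly on the resources. We show that every finite tiling of the resource cone by convex polyhedral cones is the family of full-dimensional cells of a net with nine transitions and three binary priority rules. No tile is subdivided. The throughput can be any positive continuous function that is linear on the tiles, and trajectories become stationary in finite time. We then consider *rigid* nets, in which stationary regimes exist, have no diverging queue, and have throughputs and token stocks determined by the resources. Their diagrams are exactly the divisorial fans of toric geometry. For a linear throughput and one policy per cell, we determine the number of binary priority rules a rigid net needs, up to a factor two and one extra rule. This number is unbounded already with three resources. For simplicial fans with $k$ resources, its worst case is of order $k$.

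**Keywords:** Petri nets with priorities · Congestion phases · Piecewise linear dynamics · Polyhedral subdivisions · Divisorial fans

## 1 Introduction

**Context: The Shape of Congestion Phase Diagrams.** The counter functions of a fluid timed Petri net with priorities obey a piecewise linear dynamics [3, 4]. A *policy* assigns to each transition an upstream place, its bottleneck. The resource allocations for which some stationary regime has these bottlenecks form the *cell* of the policy. Allamigeon, Capetillo and Gaubert [1] gave a general algorithm that computes the resulting diagram from the net, and applied it to an emergency department.

Without priorities, and given a stoichiometric invariant, the throughput is a concave function of the resources, and its linearity domains form a polyhedral complex [4]. The diagram computed in [1] is not a polyhedral complex: one facet of its fluid cell is split between two other cells. This suggests reversing the problem of [1]. *Which tilings of the resource space are congestion phase diagrams, and how many priority rules does a given tiling require?*

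**Contributions.** We work with fluid nets having real arc weights and markings linear in the resources. We put no bound on the number of places.

Our first result is that convexity of the tiles is enough (Theorem 1). Every tiling by convex polyhedral cones, with any positive continuous throughput that is linear on the tiles, is realized by a net with three binary priority rules. The net has a unique throughput, no diverging queue, and trajectories that become stationary in finite time.

In this net, the stocks of idle tokens jump across the walls of the diagram. Our second result says exactly when this can be avoided (Theorem 2). Call a net *rigid* if its stationary regimes exist, have no diverging queue, and have throughputs and stocks determined by the resources. A tiling is the diagram of a rigid net if and only if it is *divisorial*: each tile is the zero set of a nonnegative continuous function that is linear on all tiles. Every simplicial fan is divisorial, but some fans are not.

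Finally, rigid nets may need many priority rules. We attach a *lifting number* $\kappa$ to each divisorial tiling. For a linear throughput and one policy per tile, the least number of binary priority rules of a rigid realization lies between $\kappa/2$ and $\kappa+1$ (Theorems 2 and 3). The lifting number is unbounded for three resources. Its maximum over simplicial fans with $k$ resources lies between $\lfloor k/3\rfloor$ and $2k-1$ (Theorem 4).

Section 2 sets up the model, and Section 3 presents the construction common to both realization theorems. Sections 4 to 6 contain the three groups of results. All proofs are in the appendix.

**Related Works.** Earlier work on nets with priorities computes the diagram of a given net [1, 3, 4] or gives conditions for the existence of stationary regimes [2]. We are not aware of a study of the inverse question.

The closest analogue is inverse parametric optimization. Hempel, Goulart and Lygeros [10] obtain every continuous piecewise affine function as a linear image of the solution of a parametric linear program. As in that literature, we write functions as differences of convex ones. Decompositions subordinate to a fixed regular complex are studied in [7], and the convex lifting method first subdivides a partition that is not regular [13]. Here the tiling itself is prescribed, so subdividing is not allowed. Recursively regular subdivisions [11] extend the regular ones, but do not include all triangulations.

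For rational fans, divisoriality is Kajiwara's condition of having enough invariant effective Cartier divisors [12]. Its interpretation by liftings (Lemma 2) is a polyhedral form of the quotient presentations of [5, 12]. Lemma 3 was suggested by Chow's lemma in algebraic geometry. Our lower bounds use Bárány's colorful Carathéodory theorem [6] and the classical nonregular triangulation of two nested triangles [8].

## 2 Petri Nets and Their Phase Diagrams

### 2.1 Dynamics and Stationary Regimes

The resource vector $x$ ranges over a full-dimensional convex polyhedral cone $\Omega\subset\mathbb R^k_{\ge0}$. We set $\Omega^*=\Omega\setminus\{0\}$ and denote by $|x|$ the linear form $x_1+\dots+x_k$.

We use the fluid model of [4], in integer time. A firing of transition $q$ produces $a_{pq}\ge0$ tokens in place $p$ and consumes $b_{pq}\ge 0$ tokens there. We set $\Gamma=a-b$ and $q^{\rm in}=\{p:b_{pq}>0\}$. Each place has a holding time $\tau_p\in\{0,1,\dots\}$ and a marking $m_p(x)$, which is a linear form with nonnegative coefficients. Every transition has an upstream place, and every place has a downstream transition.

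A place with several downstream transitions is a *priority place*. It orders them totally, with $q'\prec_p q$ meaning that $q'$ is served first. It is *binary* if there are two of them. Proportion routing is covered by the weights, after splitting the place concerned into one place per downstream transition. The counters satisfy, for every $q$,
$$
\min_{p\in q^{\rm in}}\Big(m_p(x)+\sum_{q'}a_{pq'}z_{q'}(t-\tau_p)-\sum_{q'\preceq_p q}b_{pq'}z_{q'}(t)-\sum_{q'\succ_p q}b_{pq'}z_{q'}(t-1)\Big)=0. \tag{D}
$$

For $z(t)=u+\rho t$, the term indexed by $p$ equals $g_pt+s_{pq}$, where
$$
g=\Gamma\rho,\qquad w_p=m_p(x)+(\Gamma u)_p-\tau_p(a\rho)_p,\qquad s_{pq}=w_p+\sum_{q'\succ_p q}b_{pq'}\rho_{q'} .
$$
Here $g_p$ is the growth rate of the queue at $p$. When it vanishes, $w_p$ is the *stock* of idle tokens. We call $s_{pq}$ a *slack*.

A *policy* $\sigma$ selects $\sigma(q)\in q^{\rm in}$ for every $q$. A *stationary regime* is a pair $(\rho,u)$ with $\rho\ge0$ that solves (D) for large $t$. Equivalently, for some policy $\sigma$,
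$$
(g_p,s_{pq})\ge_{\rm lex}0\quad\text{for all $q$ and }p\in q^{\rm in},\qquad\text{with equality if }p=\sigma(q). \tag{HL$_\sigma$}
$$
As in [1], the *cell* $C_\sigma$ is the set of $x\in\Omega$ for which (HL$_\sigma$) has a solution with $\rho\ge0$. It is a convex cone containing $0$.

*Remark 1.* One may prefer each resource to be the marking of a single place. It suffices to add, for each $l$, a place with marking $x_l$ and a transition that distributes these tokens according to the coefficients of the forms $m_p$. This changes neither the cells nor the throughputs of the original transitions.

### 2.2 Tilings

A *tiling* $\mathcal T=\{T_1,\dots,T_N\}$ is a family of full-dimensional convex polyhedral cones with disjoint interiors and union $\Omega$. It is a *fan* if any two tiles meet in a face of each. A fan is *simplicial* if every tile has $k$ extreme rays.

Let $\mathcal E(\mathcal T)$ be the space of continuous functions on $\Omega$ that are linear on each tile. For $e\in\mathcal E(\mathcal T)$, let $e_i$ be the linear form equal to $e$ on $T_i$. We call $e$ *positive* if $e>0$ on $\Omega^*$. The function $|x|$ is always an example.

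**Definition 1.** Let $f\in\mathcal E(\mathcal T)$ be positive. A net *realizes* $(\mathcal T,f)$ if:

1. the map $\sigma\mapsto C_\sigma$ is a bijection from the policies with a full-dimensional cell onto $\mathcal T$;
2. for every $x\in\Omega^*$, every stationary regime satisfies $\rho_q=f(x)$ for all $q$.

**The Diagram of the Emergency Department.** In [1, Table 1], consider the facet of the fluid cell on which the senior doctors are just sufficient. It is split between the fifth and the seventh cell, so this tiling is not a fan.

This configuration constrains every $e\in\mathcal E(\mathcal T)$. The forms $e_5$ and $e_7$ both agree with the form of the fluid cell on the hyperplane of the facet. They also agree with each other on their common wall, which spans another hyperplane. Hence $e_5=e_7$. The equality of the throughputs on these two cells, observed in [1], is therefore forced by continuity and by the shape of the diagram.

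## 3 Principle of the Construction

A synchronization computes a minimum, and a priority rule computes a difference. So a net can evaluate any continuous piecewise linear function. The difficulty is that a wall appears in the diagram wherever a minimum changes its active term. Testing whether $x$ lies in one tile would, in general, cut through the others.

We therefore give the net an internal state $y$. Once $y$ has settled to its value for a tile, it switches off all tests that would cut that tile.

A *lifting of order $\kappa$* of $\mathcal T$ consists of linear maps $y_i:\mathbb R^k\to\mathbb R^\kappa$ and linear forms $\phi_i$ on $\mathbb R^k\times\mathbb R^\kappa$, for $1\le i\le N$, such that
$$
\phi_i>\phi_j\quad\text{on}\quad M_i:=\{(x,y_i(x)):x\in\operatorname{int}T_i\}\qquad\text{for all }j\ne i .
$$

Fix a lifting. The functions on $\mathbb R^{k+\kappa}$ considered below are continuous, piecewise linear and positively homogeneous. Such a function is *flat* if, for each $i$, it coincides with a linear form on a neighborhood of $M_i$. It is *tame* if it is a difference of two convex flat functions.

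**Lemma 1.** *Tame functions form a vector space containing the linear forms. A maximum (or minimum) of finitely many tame functions is tame whenever it is flat. This holds in particular if, on each $M_i$, one term is strictly larger (or smaller) than all the others.*

The next proposition turns a tame recursion into a net. The map $G$ updates the internal state, and $R$ sets the speed of the net.

**Proposition 1.** *Fix a lifting of order $\kappa$ and a positive $f\in\mathcal E(\mathcal T)$. Let $R$ and $G=(G_1,\dots,G_\kappa)$ be tame, and let $c,c'>0$. Suppose that for every $x\in\Omega^*$:*

- *(H1) $R(x,y)\ge c|x|$ and $\|G(x,y)\|_\infty\le c'|x|$ for all $y$;*
- *(H2) every orbit of $G(x,\cdot)$ reaches a fixed point in finitely many steps, and $R(x,y)=f(x)$ at every fixed point $y$;*
- *(H3) if $x\in\operatorname{int}T_i$, the only fixed point is $y_i(x)$.*

*Then $(\mathcal T,f)$ is realized by a net with $3(\kappa+1)$ transitions, $\kappa+1$ priority places, all binary, and holding times in $\{0,1\}$. For $x\in\Omega^*$, every stationary regime has $g=0$, and every trajectory is stationary after finitely many steps. If $G(x,\cdot)$ has a unique fixed point for every $x\in\Omega^*$, then the stocks are determined by $x$.*

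## 4 Realizing Every Tiling with Three Priority Rules

A two-dimensional state suffices for every tiling. We let it move on a star in the plane, with one branch per tile. On the branch of $T_i$, it moves outward if $x$ is interior to $T_i$, and retreats to the center if $x\notin T_i$. The tips of the branches are in convex position, which provides a lifting of order two.

**Theorem 1.** *Let $\mathcal T$ be any tiling of $\Omega$, and let $f\in\mathcal E(\mathcal T)$ be positive. Then $(\mathcal T,f)$ is realized by a net with nine transitions, three priority places, all binary, and holding times in $\{0,1\}$. For every $x\in\Omega^*$, no queue diverges and every trajectory is stationary after finitely many steps.*

*Remark 2.* For the policy of each tile, $1$ is an algebraically simple eigenvalue of the matrix $P$ of [1, Section 5]. These policies thus satisfy the semisimplicity assumption made there. We do not claim that the spectral assumptions of [2] hold for all the other policies.

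## 5 The Diagrams of Rigid Nets

In the net of Theorem 1, the state can rest anywhere on a branch when $x$ lies on a wall of the corresponding tile. The stocks then depend on the initial condition. We now exclude this behavior.

**Definition 2.** A net is *rigid* if, for every $x\in\Omega^*$, stationary regimes exist, all satisfy $g=0$, and all have the same $\rho$ and the same $w$.

The condition $g=0$ is automatic for conservative nets, that is, when $\mu\Gamma=0$ for some positive row vector $\mu$.

**Definition 3.** A tiling $\mathcal T$ is *divisorial* if each tile is the zero set of a nonnegative function in $\mathcal E(\mathcal T)$.

A divisorial tiling is a fan, because $T_i\cap T_j$ is the zero set in $T_j$ of a linear form that is nonnegative on $T_j$. The converse fails.

*Example 1.* Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the unit vectors of $\mathbb R^3$, and let $v_1=(2,1,1)$, $v_2=(1,3,1)$, $v_3=(1,2,3)$. The cone spanned by the $v_i$ and the three cones spanned by $\epsilon_i,\epsilon_{i+1},v_{i+1},v_i$ (indices modulo 3) form a fan. The latter three carry the relations
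$$
v_1-v_2=\epsilon_1-2\epsilon_2,\qquad v_2-v_3=\epsilon_2-2\epsilon_3,\qquad v_3-2v_1=\epsilon_3-3\epsilon_1 .
$$
If $e\in\mathcal E(\mathcal T)$ vanishes at the $\epsilon_i$, then $e(v_1)=e(v_2)=e(v_3)=2e(v_1)$, so $e=0$. Hence $\mathcal E(\mathcal T)$ contains only linear forms, and this fan is not divisorial.

Given a lifting, set $D_i=\max_j\phi_j-\phi_i$. The lifting is *tight* if the restrictions $y_i|_{T_i}$ glue to a continuous map $\hat y$ on $\Omega$ and
$$
T_i=\{x\in\Omega: D_i(x,\hat y(x))=0\}\qquad\text{for all }i. \tag{1}
$$
Condition (1) implies the strict inequalities required of a lifting.

**Lemma 2.** *A tiling is divisorial if and only if it has a tight lifting.*

The *lifting number* $\kappa(\mathcal T)$ of a divisorial tiling is the least order of a tight lifting. It is zero exactly for regular fans, whose tiles are the linearity domains of a convex function.

On a nonregular fan, a function of $\mathcal E(\mathcal T)$ need not be a difference of convex functions of $\mathcal E(\mathcal T)$. The key step is that a tight lifting removes this obstruction.

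**Lemma 3.** *Fix a tight lifting. For every $e\in\mathcal E(\mathcal T)$, there is a tame function $\tilde e$ such that $\tilde e(x,y)=e(x)$ for all $x\in\Omega$ and all $y\in\mathbb R^\kappa$.*

Thus a net can compute $e(x)$ correctly from any state $y$, and the computation cuts no tile when $y=\hat y(x)$. Applying this to the coordinates of $\hat y$ itself gives the second half of the following characterization.

**Theorem 2.**

1. *The distinct full-dimensional cells of a rigid net form a divisorial tiling $\mathcal T$. All its throughputs and slacks belong to $\mathcal E(\mathcal T)$.*
2. *Conversely, let $\mathcal T$ be divisorial and let $f\in\mathcal E(\mathcal T)$ be positive. Then $(\mathcal T,f)$ is realized by a rigid net with $\kappa(\mathcal T)+1$ priority places, all binary. For $x\in\Omega^*$, its trajectories are stationary after finitely many steps.*

In particular, neither the fan of Example 1 nor the diagram of the emergency department is the diagram of a rigid net.

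## 6 Counting the Priority Rules of Rigid Nets

The number of priority rules in Theorem 2 has the right order when the throughput is linear.

**Theorem 3.** *If a rigid net realizes $(\mathcal T,f)$ and $f$ is linear, then at least $\kappa(\mathcal T)$ of its transitions are downstream of a priority place.*

It remains to estimate the lifting number. A linear dependence among three folding conditions is the classical certificate that a triangulation is not regular. The next lemma shows that $m$ such certificates force $m$ extra dimensions, provided that they meet in all possible combinations.

**Lemma 4.** *Let $\mathcal T$ be divisorial. For $1\le l\le m$ and $i\in\{1,2,3\}$, let $\delta^l_i$ be a linear functional on $\mathcal E(\mathcal T)$ that vanishes on linear forms. Suppose that:*

- *$\delta^l_1+\delta^l_2+\delta^l_3=0$ for every $l$;*
- *for every $(i_1,\dots,i_m)$, there is a tile $T$ such that $\delta^l_{i_l}(e)>0$ for all $l$ and all nonnegative $e\in\mathcal E(\mathcal T)$ with zero set $T$.*

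*Then $\kappa(\mathcal T)\ge m$.*

**Theorem 4.**

1. *Every simplicial fan in dimension $k$ is divisorial, with $\kappa(\mathcal T)\le2k-1$. Some simplicial fan tiling $\mathbb R^k_{\ge0}$ has $\kappa(\mathcal T)\ge\lfloor k/3\rfloor$.*
2. *For every $m$, some divisorial tiling of $\mathbb R^3_{\ge0}$ has $\kappa(\mathcal T)\ge m$.*

Take three resources and the throughput $|x|$. By Theorems 2 to 4, there are tilings that have rigid realizations, but only with arbitrarily many transitions subject to priority. By Theorem 1, three binary rules realize the same tilings once the stocks may jump.

## 7 Concluding Remarks

A general method for congestion phase diagrams must handle arbitrary convex tilings, even for nets with a unique continuous throughput and convergent trajectories. For rigid nets, the diagrams are precisely the divisorial fans.

We do not know whether three priority rules are necessary in Theorem 1, and we have not tried to minimize the number of places. The constants in the first part of Theorem 4 do not match. It would also be interesting to characterize the diagrams of the systems that satisfy the spectral assumptions of [2] for all active policies.

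## References

1. Allamigeon, X., Capetillo, P., Gaubert, S.: Computing the congestion phases of dynamical systems with priorities and application to emergency departments. arXiv:2505.02729 (2025)
2. Allamigeon, X., Capetillo, P., Gaubert, S.: Stationary regimes of piecewise linear dynamical systems with priorities. In: HSCC (2025). arXiv:2411.12437
3. Allamigeon, X., Bœuf, V., Gaubert, S.: Performance evaluation of an emergency call center: tropical polynomial systems applied to timed Petri nets. In: FORMATS (2015)
4. Allamigeon, X., Boyet, M., Gaubert, S.: Piecewise affine dynamical models of Petri nets – application to emergency call centers. Fundam. Inform. 183, 169–201 (2021)
5. A'Campo-Neuen, A., Hausen, J., Schröer, S.: Homogeneous coordinates and quotient presentations for toric varieties. arXiv:math/0005083
6. Bárány, I.: A generalization of Carathéodory's theorem. Discrete Math. 40, 141–152 (1982)
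7. Brandenburg, M.-C., Grillo, M., Hertrich, C.: Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907
8. De Loera, J.A., Rambau, J., Santos, F.: Triangulations. Springer (2010)
9. Fulton, W.: Introduction to Toric Varieties. Princeton University Press (1993)
10. Hempel, A., Goulart, P.J., Lygeros, J.: Every continuous piecewise affine function can be obtained by solving a parametric linear program. In: European Control Conference, 2657–2662 (2013)
11. Jaume, R., Rote, G.: Recursively-regular subdivisions and applications. arXiv:1310.4372
12. Kajiwara, T.: The functor of a toric variety with enough invariant effective Cartier divisors. Tohoku Math. J. 50 (1998)
13. Nguyen, N.A., Gulan, M., Olaru, S., Rodriguez-Ayerbe, P.: Convex lifting: theory and control applications. IEEE Trans. Autom. Control 63 (2018)

## A Proofs of the Statements of Sections 3 and 4

We use two elementary facts.

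**(F1)** *A convex subset of $\Omega$ that contains $T_i$ and meets the interior of no other tile equals $T_i$.* If it contained a point $x\notin T_i$, the set $\operatorname{conv}(\{x\}\cup T_i)\setminus T_i$ would have nonempty interior, and would meet the interior of another tile.

**(F2)** *Let $d_j$ be the sup-norm distance to $T_j$, which is a maximum of finitely many linear forms. For each $e\in\mathcal E(\mathcal T)$, there is $L>0$ such that $e=\max_j(e_j-Ld_j)$ on $\Omega$.* Indeed, $e-e_j$ is Lipschitz on $\Omega$ and vanishes on $T_j$. So $e_j-Ld_j\le e$ for large $L$, with equality on $T_j$.

### Proof of Lemma 1

The first assertion is clear. Let $\varphi_l=A_l-B_l$ with $A_l,B_l$ convex and flat, and put $B=\sum_lB_l$. The function
$$
\max_l\varphi_l+B=\max_l\,(A_l+B-B_l)
$$
is convex. It is flat if $\max_l\varphi_l$ is, and then $\max_l\varphi_l$ is tame. If one term is strictly largest on $M_i$, it remains so on a neighborhood of $M_i$, which gives flatness. Minima follow by changing signs. ∎

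### Proof of Proposition 1

*The net.* Let $\eta=c/(2c')$ and $G_0=0$. For $0\le j\le\kappa$, write
$$
R+\eta G_j=A_j-B_j
$$
with $A_j,B_j$ concave and flat.

We may assume that $A_0$ is given by different linear forms near different sets $M_i$. To achieve this, subtract the convex flat function $\max_i\phi_i$ from both $A_0$ and $B_0$. If $A^i$ was the form of $A_0$ near $M_i$, then on $M_i$ we have $A^i\le A^l$ by concavity, and $\phi_i>\phi_l$ for $l\neq i$. So $A^i-\phi_i\ne A^l-\phi_l$.

Write each $A_j$ and each $B_j$ as a minimum of distinct linear forms, its *pieces*. For $z=(z_0,\dots,z_\kappa)$, let $\bar z$ be the mean of the coordinates and let $y(z)=((z_j-z_0)/\eta)_{1\le j\le\kappa}$. Define
$$
X_j(x,z)=\frac{z_0+A_j(x,y(z))+\Lambda(\bar z+|x|)}{\Lambda+1},\qquad
Y_j(x,z)=\frac{B_j(x,y(z))+\Lambda(\bar z+|x|)}{\Lambda}.
$$
For large $\Lambda$, every piece of $X_j$ or $Y_j$ has the form $m(x)+\sum_la_lz_l$, where all coefficients are positive and $\sum_la_l=1$.

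Create transitions $q_j,q_j',q_j''$ with counters $z_j,z_j',z_j''$, and the following places.

- For each piece $m(x)+\sum_la_lz_l$ of $X_j$, create a place with marking $m(x)$ and holding time $1$. It receives weight $a_l$ from each $q_l$ and feeds $q_j'$ with weight $1$.
- For each piece of $Y_j$, create such a place feeding $q_j''$.
- Create a priority place $p_j$ with marking and holding time $0$, receiving weight $\Lambda+1$ from $q'_j$. It feeds $q_j''$ first, with weight $\Lambda$, and then $q_j$, with weight $1$.

This net satisfies $\Gamma\mathbf 1=0$. Equation (D) reads
$$
\begin{aligned}
z_j'(t)&=X_j(x,z(t-1)),\\
\Lambda z_j''(t)&=\min\big(\Lambda Y_j(x,z(t-1)),\ (\Lambda+1)z_j'(t)-z_j(t-1)\big),\\
z_j(t)&=(\Lambda+1)z_j'(t)-\Lambda z_j''(t).
\end{aligned}
$$
Writing $y(t)=y(z(t))$, we obtain
$$
z_j(t)=\max\big(z_0(t-1)+(R+\eta G_j)(x,y(t-1)),\ z_j(t-1)\big). \tag{2}
$$

*Trajectories.* Fix $x\in\Omega^*$, and write $y^j(t)$ for the coordinates of $y(t)$. By (2) and (H1), we have $z_0(t)=z_0(t-1)+R(x,y(t-1))$ and
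$$
y^j(t)=\max\big(G_j(x,y(t-1)),\ y^j(t-1)-R(x,y(t-1))/\eta\big).
$$
Since $R/\eta\ge2c'|x|$, after finitely many steps all the $y^j$ stay at most $c'|x|$. The second term is then at most $-c'|x|$, so $y(t)=G(x,y(t-1))$.

By (H2), $y(t)$ is eventually a fixed point. From then on, all counters increase by $f(x)$ at each step. So every trajectory becomes stationary, with $\rho=f(x)\mathbf 1$ and $g=0$.

This applies in particular to stationary regimes. Conversely, each fixed point gives a regime by (2). The regimes are thus parametrized by a fixed point $y$ and a constant added to all entries of $u$. This constant does not affect $w$, because $\Gamma\mathbf 1=0$. This proves the last assertion of the proposition.

*Cells.* In a regime, the slack of the arc from $p_j$ to $q_j''$ equals $f(x)>0$. Hence (HL$_\sigma$) holds exactly when $\sigma$ selects, for each $q_j'$ and $q_j''$, a piece of $A_j$ and of $B_j$ respectively that attains the minimum at $(x,y)$.

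If a concave function is linear near a point, only one of its pieces is active there. By flatness and (H3), exactly one policy $\sigma_i$ is therefore valid at $x\in\operatorname{int}T_i$, and it does not depend on $x$. The $\sigma_i$ are distinct by the choice of $A_0$.

By continuity, for all $x\in T_i$, the point $y_i(x)$ is still fixed and the pieces selected by $\sigma_i$ are still active. So $C_{\sigma_i}$ contains $T_i$ and meets the interior of no other tile. By (F1), $C_{\sigma_i}=T_i$. Finally, every full-dimensional cell meets the interior of some tile, so its policy is one of the $\sigma_i$. ∎

### Proof of Theorem 1

We apply Proposition 1 with $\kappa=2$. Empty minima are $+\infty$. Choose distinct Euclidean unit vectors $n_1,\dots,n_N\in\mathbb R^2$. The maps $y_i(x)=|x|n_i$ and the forms $\phi_i=\langle n_i,y\rangle$ constitute a lifting.

*Coordinates on the star.* Choose $L_0$ such that $L_0(1-\langle n_i,n_j\rangle)>1$ for all $i\ne j$, and put
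$$
\theta_i(y)=\max\Big(0,\ \min\big\{\langle n_i,y\rangle,\ L_0\langle n_i-n_j,y\rangle\ (j\ne i)\big\}\Big).
$$
At $y=n_i$, the inner minimum is attained only by its first term, and equals $1$. At $y=n_l$ with $l\ne i$, it is attained only by the term $j=l$, and is less than $-1$. By Lemma 1, $\theta_i$ is tame. For $r\ge0$, the value $\theta_i(rn_l)$ is $r$ if $l=i$, and $0$ otherwise.

*The map $G$.* For $i\ne j$, choose nonzero linear forms $\ell_{ij}=-\ell_{ji}$ with $\ell_{ij}\ge0$ on $T_i$. Scale them so that $-|x|\le\ell_{ij}(x)\le|x|$ on $\Omega$. Let $h_i=\min_{j\ne i}\ell_{ij}$. Then $h_i>0$ on $\operatorname{int}T_i$, and $h_i+h_j\le0$ for $i\ne j$. By (F1), $T_i=\{x\in\Omega:h_i(x)\ge0\}$. Define
$$
\Theta_i(x,y)=\max\Big(0,\ \min\big\{|x|,\ \theta_i(y)-\theta_j(y)+\ell_{ij}(x)\ (j\ne i)\big\}\Big),\qquad G=\sum_i\Theta_i\,n_i .
$$
On $M_i$, the inner minimum is attained only by $|x|>0$. On $M_l$ with $l\ne i$, the term $j=l$ is less than $-|x|$, while all the others are at least $-|x|$. Hence $\Theta_i$ and the coordinates of $G$ are tame.

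Fix $x\in\Omega^*$. The expression $\theta_i-\theta_j+\ell_{ij}$ is antisymmetric in $(i,j)$, so at most one $\Theta_i$ is positive. Thus $G(x,\cdot)$ takes its values in the star formed by the branches $\{rn_j:0\le r\le|x|\}$. This gives the bound on $G$ in (H1). At a point $y=rn_j$ of the star,
$$
\Theta_j=\max\big(0,\min(|x|,\,r+h_j(x))\big),\qquad \Theta_i\le\max(0,h_i(x))\quad(i\ne j).
$$
There are two cases.

- Suppose that $h_i(x)>0$ for some $i$. Then $h_j(x)<0$ for all $j\ne i$. On a branch $j\ne i$, the radius decreases by $-h_j(x)$ at each step as long as the result is positive. The orbit then lands on branch $i$, possibly at the center. There the radius increases by $h_i(x)$ at each step until it reaches $|x|$.
- Suppose that $h_i(x)\le0$ for all $i$. Then $rn_j$ is mapped to $\max(0,r+h_j(x))\,n_j$. The point is fixed if $h_j(x)=0$. Otherwise its orbit reaches the fixed point $0$.

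So all orbits reach a fixed point in finitely many steps, and (H3) holds. Moreover, every fixed point can be written as $rn_j$ with $x\in T_j$ and $0\le r\le|x|$.

*The function $R$.* By (F2), write $f=\max_j(f_j-Ld_j)$, where each $f_j-Ld_j$ is a minimum of linear forms. Choose $K$ such that these forms and the $f_j$ are smaller than $K|x|$ in absolute value on $\Omega^*$. Choose $c>0$ such that $c|x|<f(x)$ on $\Omega^*$. Put
$$
\gamma=K\Big(3|x|-4\sum_i\theta_i\Big),\qquad
R_j'=\min(\gamma,\ f_j-Ld_j),\qquad
R_j''=f_j-2K\max(0,\ |x|-2\theta_j).
$$
Let $R$ be the maximum of $c|x|$ and of all the $R_j'$ and $R_j''$. Then (H1) holds.

On $M_i$, the function $\gamma=-K|x|$ is strictly below every piece of $f_j-Ld_j$, and $|x|-2\theta_j$ has a constant nonzero sign. So $R_j'$ and $R_j''$ are tame. Also, $R_i''=f_i$ is strictly larger on $M_i$ than every other term of $R$. So $R$ is tame.

At a fixed point $rn_j$ with $x\in T_j$, all terms of $R$ are at most $f(x)$. If $r\le|x|/2$, then $\gamma\ge K|x|$ and $R_j'=f(x)$. If $r\ge|x|/2$, then $R_j''=f(x)$. This completes (H2). ∎

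### Proof of Remark 2

Near $M_i$, the functions $G=|x|n_i$ and $R=f_i(x)$ do not depend on $y$. The matrix $P$ of $\sigma_i$ collects the coefficients of the counters in the selected equations, ignoring delays. It has two nonzero blocks. One maps $z$ to $(z',z'')$, and the other maps $(z',z'')$ to $z$. Their composition is the rank-one projection $z\mapsto z_0\mathbf 1$. The characteristic polynomial of $P$ is therefore $\lambda^2-1$ times a power of $\lambda$. ∎

## B Proofs of the Statements of Section 5

### Proof of Lemma 2

For a tight lifting, the function $x\mapsto D_i(x,\hat y(x))$ is continuous and nonnegative, with zero set $T_i$. On $T_j$, it equals the linear form $(\phi_j-\phi_i)(x,y_j(x))$. So $\mathcal T$ is divisorial.

Conversely, let $e^i\in\mathcal E(\mathcal T)$ be nonnegative with zero set $T_i$. Take $\hat y=(e^1,\dots,e^N)$, and let $\phi_i$ be minus the $i$th coordinate of $y$. Then $D_i(x,\hat y(x))=e^i(x)$, so (1) holds. ∎

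### Proof of Lemma 3

The tiling is a fan. By the separation lemma for cones meeting in a common face [9, Section 1.2], there are linear forms $\ell_{ij}$, for $i\neq j$, such that
$$
\ell_{ij}\ge0\text{ on }T_i,\qquad\ell_{ij}\le0\text{ on }T_j,\qquad T_i\cap\ker\ell_{ij}=T_i\cap T_j .
$$
Set $\ell_{ii}=0$. Let $V\subset\Omega^*$ be a finite set containing generators of every tile. Scale $\ell_{ij}$ so that $\ell_{ij}(v)>d_j(v)$ for all $v\in (V\cap T_i)\setminus T_j$. Put
$$
\beta_{ij}(x,y)=\ell_{ij}(x)+KD_i(x,y),\qquad \chi_{ij}(x,y)=\max\big(d_j(x),\ \beta_{ij}(x,y)\big).
$$
The functions $\beta_{ij}$ are tame. By (1), we can take $K$ so large that $\beta_{ij}(v,\hat y(v))>d_j(v)$ for all $v\in V$ outside $T_i\cap T_j$. For $v\in T_i\cap T_j$, both sides vanish.

We claim that $\chi_{ij}$ is flat. A point $x\in\operatorname{int}T_l$ is a combination of all the elements of $V\cap T_l$ with positive coefficients. The function $\beta_{ij}(\cdot,\hat y(\cdot))$ is linear on $T_l$, and $d_j$ is sublinear. Hence $\beta_{ij}>d_j$ on $M_l$, unless $T_l\subset T_i\cap T_j$. In that case $i=j=l$, and both $d_l$ and $D_l$ vanish near $M_l$. This proves the claim.

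Since $\chi_{ij}$ is a flat maximum of linear forms and of $\beta_{ij}$, it is tame. With $L$ as in (F2), define
$$
\tilde e(x,y)=\max_{i,j}\big(e_j(x)-L\chi_{ij}(x,y)\big).
$$
Let $x\in\Omega$ and $y\in\mathbb R^\kappa$. Every term is at most $e_j(x)-Ld_j(x)\le e(x)$. Choose $j$ with $x\in T_j$, and $i$ with $D_i(x,y)=0$. Then $\chi_{ij}(x,y)=\max(0,\ell_{ij}(x))=0$. So $\tilde e(x,y)=e(x)$.

In particular, $\tilde e$ is flat. By Lemma 1, it is tame. ∎

### Proof of Theorem 2

*Part 1.* In a rigid net, $\rho$ and $s$ are functions of $x\in\Omega^*$, and $s\ge0$. Extend them by $0$ at the origin.

As $g=0$, the cell $C_\sigma$ is the projection of the polyhedral cone defined by $x\in\Omega$, $\rho\ge0$, $g=0$, $s\ge0$ and $s_{\sigma(q)q}=0$ for all $q$. So $C_\sigma$ is a closed polyhedral cone. By uniqueness, $\rho$ and $s$ are additive and positively homogeneous on $C_\sigma$, hence linear there.

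The cells are finitely many closed sets covering $\Omega$. So $\rho$ and $s$ are continuous, and the full-dimensional cells already cover $\Omega$.

The function $e^\sigma=\sum_qs_{\sigma(q)q}$ is nonnegative, is linear on every cell, and has zero set $C_\sigma$. Suppose that $C_\sigma$ and $C_{\sigma'}$ have a common interior point. Then $e^\sigma$ vanishes on all of $C_{\sigma'}$, and symmetrically, so the two cells are equal. Thus the distinct full-dimensional cells form a tiling. The functions $e^\sigma$ show that it is divisorial.

*Part 2.* Take a tight lifting of order $\kappa(\mathcal T)$. By Lemma 3, there are tame $R$ and $G$ such that $R(x,y)=f(x)$ and $G(x,y)=\hat y(x)$ for all $x\in\Omega$ and all $y$. Conditions (H1) to (H3) hold, and the fixed point is always unique. Proposition 1 gives the required net. ∎

## C Proofs of the Statements of Section 6

### Proof of Theorem 3

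Let $Q$ be the set of transitions. Let $Q'$ consist of those downstream of a priority place, and put $\nu=|Q'|$. We construct a tight lifting of order at most $\nu$.

Let $\sigma_i$ be the policy of $T_i$. Since $\rho=f(x)\mathbf 1$ and $g=0$, we have $\Gamma\mathbf 1=0$. Since $f$ is linear,
$$
s_{pq}(x)=r_{pq}(x)+(\Gamma u)_p
$$
for some linear forms $r_{pq}$. We abbreviate $s_{\sigma_i(q)q}$ to $s^i_q$, and $r_{\sigma_i(q)q}$ to $r^i_q$. By Theorem 2, the slacks are nonnegative elements of $\mathcal E(\mathcal T)$.

*Step 1: unselected slacks are positive.* If $s_{pq}$ vanishes at an interior point of $T_i$, it vanishes on $T_i$. Redirecting $\sigma_i(q)$ to $p$ then gives a policy whose cell contains $T_i$. By Definition 1, this forces $p=\sigma_i(q)$.

Now let $d$ satisfy $(\Gamma d)_{\sigma_i(q)}=0$ for all $q$. At an interior point of $T_i$, adding a small multiple of $d$ to $u$ gives another regime, because the unselected slacks are positive. Rigidity forces $\Gamma d=0$. Thus, for every $i$,
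$$
Z:=\ker\Gamma=\{d:(\Gamma d)_{\sigma_i(q)}=0\text{ for all }q\}. \tag{3}
$$

*Step 2: a Markov chain.* If $q\notin Q'$ and $p\in q^{\rm in}$, then $q$ is the only transition downstream of $p$. Rescale the weights and the marking of $p$ so that $b_{pq}=1$. Then $(a_{pq'})_{q'}$ is a probability vector. So $\sigma_i$ defines a Markov chain on $Q$, which jumps from $q\notin Q'$ according to the row $\sigma_i(q)$ of $a$, and in which the states of $Q'$ are absorbing.

Let $F\subset Q\setminus Q'$ be a final class of this chain, with invariant measure $\mu>0$. For all $x\in\Omega$,
$$
\sum_{q\in F}\mu_qs^i_q(x)=\sum_{q\in F}\mu_qr^i_q(x).
$$
The right side is a linear form that vanishes on $T_i$, so it is zero. Hence $s^i_q$ vanishes identically for $q\in F$. By Step 1, all the policies $\sigma_j$ agree on $F$. The final classes therefore do not depend on $i$.

Let $B$ consist of $Q'$ and one state of each final class contained in $Q\setminus Q'$. Put $V=Q\setminus B$. Every chain reaches $B$ almost surely. So the restriction $P_i$ of its transition matrix to $V\times V$ satisfies
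$$
(I-P_i)^{-1}=\sum_{n\geq 0}P_i^n\ge I\qquad\text{entrywise.}
$$

*Step 3: the map $\hat y$.* Let $H$ be the space of vectors $d$ with $(\Gamma d)_{\sigma_1(q)}=0$ for all $q\notin Q'$. These are the harmonic functions of the chain of $\sigma_1$, so restriction to $B$ is an isomorphism from $H$ to $\mathbb R^B$.

By (3), $Z$ has codimension at most $\nu$ in $H$. Choose a complement $W$ of $Z|_B$ in $\mathbb R^B$. Then $\dim W\le\nu$.

For each $x\in\Omega^*$, the vectors $u$ of the regimes form a coset of $Z$. Exactly one of them, $u(x)$, satisfies $u_B\in W$. Set $u(0)=0$. The map $\Gamma$ is injective on $\{u:u_B\in W\}$, and the coordinates of $\Gamma u(x)$ belong to $\mathcal E(\mathcal T)$. Hence so do those of $u(x)$. Put $\hat y(x)=u_B(x)\in W$.

*Step 4: the forms $\phi_i$.* For $y\in W$, let $U^i(x,y)\in\mathbb R^Q$ be the unique vector that equals $y$ on $B$ and satisfies $r^i_q(x)+(\Gamma U^i)_{\sigma_i(q)}=0$ for all $q\in V$. It is linear in $(x,y)$. At $y=\hat y(x)$,
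$$
(U^i-u)_V=(I-P_i)^{-1}s^i_V\ \ge\ s^i_V\ \ge\ 0. \tag{4}
$$
Define
$$
-\phi_i(x,y)=\sum_{q\in V}U^i_q+\sum_{q\in Q'}\big(r^i_q(x)+(\Gamma U^i)_{\sigma_i(q)}\big).
$$
For $q\in Q'$, all transitions downstream of $\sigma_i(q)$ lie in $Q'$. So the row $\sigma_i(q)$ of $\Gamma$ is nonnegative on $V$. With (4), this gives
$$
-\phi_i(x,\hat y(x))-\sum_{q\in V}u_q(x)\ \ge\ \sum_{q\in V\cup Q'}s^i_q(x)\ \ge\ 0 .
$$
By (4) again, the left side is zero when all these slacks vanish. The remaining slacks $s^i_q$ vanish identically, by Step 2. So the left side is zero exactly when $x\in T_i$.

As every $x$ lies in some tile, we get $\max_j\phi_j(x,\hat y(x))=-\sum_{q\in V}u_q(x)$, and (1) follows. ∎

### Proof of Lemma 4

We use the following form of the colorful Carathéodory theorem [6]. *If $S_1,\dots,S_m\subset\mathbb R^m$ each contain $0$ in their convex hull and $v_0\in\mathbb R^m$ is arbitrary, there are $v_l\in S_l$ such that $0\in\operatorname{conv}\{v_0,v_1,\dots,v_m\}$.*

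Suppose that there is a tight lifting of order less than $m$. Adding zero coordinates, we may take its order to be $m-1$. The function $\psi(x)=\max_j\phi_j(x,\hat y(x))$ belongs to $\mathcal E(\mathcal T)$. Applying $\delta^l_i$ to the coordinates of $(\hat y,\psi)$ gives vectors $v^l_i\in\mathbb R^m$ with $v^l_1+v^l_2+v^l_3=0$.

Take $v_0=(0,\dots,0,1)$. The theorem provides indices $i_l$ and a convex combination
$$
\lambda_0v_0+\sum_{l\geq 1}\lambda_lv^l_{i_l}=0 ,
$$
in which necessarily $\lambda_l>0$ for some $l\ge1$. The functional $\delta=\sum_{l\geq 1}\lambda_l\delta^l_{i_l}$ vanishes on linear forms and on the coordinates of $\hat y$. It also satisfies $\delta(\psi)=-\lambda_0\le0$.

Let $T_n$ be the tile associated with $(i_1,\dots,i_m)$, and let $e=\psi-\phi_n(\cdot,\hat y(\cdot))$. Then $\delta(e)\le0$. But $e$ is nonnegative with zero set $T_n$, so $\delta(e)>0$. This is a contradiction. ∎

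### Proof of Theorem 4

*Upper bound in Part 1.* We use the neighborliness of the moment curve. Normalize the ray generators $v$ of the fan by $|v|=1$, and assign distinct real numbers $t_v$ to them. Put $\hat y(v)=(t_v,t_v^2,\dots,t_v^{2k-1})$, and extend $\hat y$ linearly on each tile.

The polynomial $\pi_i(t)=\prod_{v\in T_i}(t-t_v)^2$ is monic of degree $2k$. So some linear combination $\phi_i$ of $|x|$ and the coordinates of $y$ satisfies $\phi_i(v,\hat y(v))=t_v^{2k}-\pi_i(t_v)$ for all $v$. For $x=\sum_{v\in T_j}\lambda_vv$ with $\lambda_v\ge0$,
$$
(\phi_j-\phi_i)(x,\hat y(x))=\sum_v\lambda_v\pi_i(t_v)\ge0 .
$$
Equality holds exactly when every $v$ with $\lambda_v>0$ belongs to $T_i$, that is, when $x\in T_i$. This lifting is tight.

*The basic triangulation.* Consider the points $\alpha_1=(2,0)$, $\alpha_2=(1,1)$ and $\alpha_3=(-3,-1)$ of the plane, with indices modulo 3. They satisfy $\det(\alpha_i,\alpha_{i+1})=2$. Let $\mathcal S$ be the triangulation of the triangle with vertices $4\alpha_i$ whose cells are
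$$
(\alpha_1,\alpha_2,\alpha_3),\qquad(4\alpha_i,\,4\alpha_{i+1},\,\alpha_{i+1}),\qquad(4\alpha_i,\,\alpha_i,\,\alpha_{i+1}).
$$
We call $[4\alpha_i,\alpha_{i+1}]$ its *$i$th diagonal*.

The cone over a triangle is linearly isomorphic to $\mathbb R^3_{\ge0}$. We therefore identify tilings of a triangle with tilings of this orthant, and affine functions with linear forms.

*Lower bound in Part 1.* On $\mathcal E(\mathcal S)$, the functionals
$$
\delta_i(e)=4e(\alpha_i)+e(4\alpha_{i+1})-4e(\alpha_{i+1})-e(4\alpha_i)
$$
vanish on affine functions and sum to zero.

Let $m=\lfloor k/3\rfloor$. Let $\mathcal T$ be the product of $m$ copies of the fan of $\mathcal S$ and of $\mathbb R_{\ge0}^{k-3m}$. It is a simplicial fan. Let $\delta^l_i(e)$ be $\delta_i$ applied to the restriction of $e$ to the $l$th factor.

Given $(i_1,\dots,i_m)$, take the tile $T$ whose $l$th factor is the cone over $(4\alpha_{i_l},4\alpha_{i_l+1},\alpha_{i_l+1})$. If $e\ge0$ has zero set $T$, then the first term of $\delta^l_{i_l}(e)$ is positive and the other three vanish. Lemma 4 gives $\kappa(\mathcal T)\ge m$.

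*Part 2: the tiling.* We superpose $m$ sheared copies of $\mathcal S$, arranged so that every choice of one diagonal per copy borders a common tile. Denote the coordinates of the plane by $(\xi_1,\xi_2)$.

No edge of $\mathcal S$ is vertical, and no vertex has its abscissa in $J=[5/4,7/4]$. Each of the three diagonals passes over all of $J$, where the $i$th one is the graph of an affine function $\mu_i$. There is $\varepsilon>0$ such that, over $J$, every other edge is at vertical distance at least $\varepsilon$ from each diagonal.

Choose disjoint closed intervals $J_\iota\subset\operatorname{int}J$ of positive length, one for each $\iota=(i_1,\dots,i_m)$. On each $J_\iota$, choose affine functions $\lambda^\iota_1,\dots,\lambda^\iota_m$ of absolute value less than $\varepsilon/3$, each of which is strictly the largest at some interior point. Tangents to a flat convex parabola will do.

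Let $\gamma_l$ be a continuous piecewise affine function that vanishes outside $J$ and equals $\mu_{i_l}-\lambda^\iota_l$ on each $J_\iota$. Consider the shears
$$
H_l(\xi_1,\xi_2)=(\xi_1,\ \xi_2+\gamma_l(\xi_1)+o_l),
$$
with offsets $o_l\in[-1,1]$ to be chosen.

Take a triangle $\Delta$ whose interior contains the preimages of $\mathcal S$ under all the $H_l$, for all such offsets. Add three vertices $\Lambda\alpha_i$, with $\Lambda$ large, to extend $\mathcal S$ to a triangulation $\mathcal S'$ covering all the sets $H_l(\Delta)$. It has no vertical edge and no vertex over $J$. Let $E_l$ be the preimage under $H_l$ of the union of its edges.

Call an abscissa *special* if it is a breakpoint of some $\gamma_l$ or the abscissa of a vertex of $\mathcal S'$. Changing $o_l$ translates $E_l$ vertically. For small generic offsets, no three of the sets $E_l$ have a common point, and no two meet at a special abscissa. The latter condition also rules out common segments, since these would extend to a special abscissa.

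Cut the plane into strips along the vertical lines through the breakpoints of the $\gamma_l$. Let $\mathcal T$ consist of the two-dimensional sets of the form
$$
\Delta\cap\Sigma\cap\bigcap_lH_l^{-1}(S_l),
$$
where $\Sigma$ is a strip and each $S_l$ is a triangle of $\mathcal S'$. These sets are convex, because the shears are affine on each strip, and they tile $\Delta$.

Let $e^{S}\in\mathcal E(\mathcal S')$ equal $0$ at the vertices of $S$ and $1$ at the other vertices. The tile above is the zero set of the nonnegative function $\operatorname{dist}(\cdot,\Sigma)+\sum_le^{S_l}\circ H_l$, which belongs to $\mathcal E(\mathcal T)$. So $\mathcal T$ is divisorial.

*Part 2: the functionals.* Let $e\in\mathcal E(\mathcal T)$. On a nonvertical wall of slope $\beta$, let $\omega$ be the jump of $\partial e/\partial\xi_2$ when the wall is crossed upward. The gradient then jumps by $\omega(-\beta,1)$.

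The gradient jumps around an interior point of $\Delta$ sum to zero. This gives the usual balancing condition
$$
\sum\omega\,v=0,
$$
where the sum is over the nonvertical walls leaving the point, and $v=\pm(1,\beta)$ is the outgoing direction. At a point on a vertical cutting line, we use only the first coordinate of this equation, which remains valid there.

It follows that $\omega$ is constant along the preimage under $H_l$ of each edge of $\mathcal S$. At a vertical cutting line, no other $E_{l'}$ is present, and the first coordinate gives equality of the two values of $\omega$. At a crossing with some $E_{l'}$, only two straight segments are present, and their directions are linearly independent.

Let $\omega^l_i$ be this constant for the $i$th diagonal of copy $l$, and let $L_i>0$ be the horizontal extent of that diagonal. Put $\delta^l_i(e)=\omega^l_i/L_i$. These functionals vanish on affine functions.

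Near $H_l^{-1}(\alpha_i)$, the shear $H_l$ is a translation, and only the walls of copy $l$ are present. Take the determinant of $\alpha_i$ with the balancing equation at this point, and sum over $i$. The radial edges $[\alpha_i,4\alpha_i]$ contribute zero. The two contributions of each edge $[\alpha_i,\alpha_{i+1}]$ cancel. The $i$th diagonal contributes
$$
\frac{\omega^l_i}{L_i}\det(\alpha_{i+1},\ 4\alpha_i-\alpha_{i+1})=-8\,\delta^l_i(e).
$$
Hence $\delta^l_1+\delta^l_2+\delta^l_3=0$.

Finally, fix $\iota=(i_1,\dots,i_m)$. Over $J_\iota$, the preimage under $H_l$ of the $i_l$th diagonal is the graph of $\lambda^\iota_l-o_l$. For small offsets, the convex region
$$
\Big\{\xi:\ \xi_1\in\operatorname{int}J_\iota,\quad\max_l\big(\lambda^\iota_l(\xi_1)-o_l\big)<\xi_2<\varepsilon/2\Big\}
$$
lies in $\Delta$ and meets no $E_l$ and no cutting line. So it lies in a single tile $T$. Each of the $m$ graphs contributes a segment to the lower boundary of $T$.

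If $e\ge0$ has zero set $T$, then $e$ vanishes just above each of these segments and is positive just below. Therefore $\omega^l_{i_l}>0$ for all $l$. Lemma 4 gives $\kappa(\mathcal T)\ge m$. ∎
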